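# How Long Should a Conflict Be Remembered? Memory Thresholds for Bandit Learning in Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CA-UCB algorithm of Liu, Ruan, Mania and Jordan, a player avoids an arm if a higher-ranked player pulled it in the previous round. We study what happens when the arm is avoided for $k$ rounds, and find an exact threshold. Without random delays, the algorithm has sublinear stable regret in every market with at most $N$ players if and only if $k\ge N$. At the threshold, regret is logarithmic in the horizon and polynomial in the market size, whereas the original guarantee is squared-logarithmic and exponential. Random delays with any fixed probability change the memory needed for fast convergence by at most a constant factor: with known preferences, a market of $O(k)$ players can remain unstable for $e^{\Omega(k)}$ rounds.

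## 1 Introduction

A learner who competes for scarce resources must decide which of them are worth trying for. In two-sided matching markets, Liu et al. (2021) proposed a simple rule. An arm is *plausible* for a player unless someone the arm prefers pulled it in the previous round, and the player attempts the plausible arm with the largest upper confidence bound. The resulting algorithm, CA-UCB, has no phases and sends no signals.

The rule can cycle, even with two players. To break cycles, Liu et al. let each player repeat their last attempt with probability $\lambda$. For $N$ players with arbitrary preferences, they bound the regret over $T$ rounds by $\log^2T$ times a factor exponential in $N^4$. They ask whether randomness could be used more efficiently.

We examine a different ingredient: *why should the plausible set look back only one round, and how far back does it need to look?* Let CA-UCB($k$) be the algorithm that looks back $k$ rounds.

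**Theorem 1 (Informal main results).** *Consider $N$ players, $L\ge N$ arms, and minimum reward gap $\Delta$.*

1. *If $k\ge N$, then CA-UCB($k$) without delays has stable regret $O\big(kN^3L(1+\log T/\Delta^2)\big)$ in every market (Theorem 2).*
2. *If $N=L=k+1$, there are arm preferences under which its regret is linear, whatever the rewards (Example 1).*
3. *With delay probability $\lambda\in(0,1)$ and known preferences, the market stabilizes from any state in $O(kN^2)$ expected rounds if $N\le(1-\lambda)k$. It can take $e^{\Omega(k)}$ rounds if $N\ge108k/(1-\lambda)$ (Theorems 9 and 10).*

To our knowledge, the first statement is the first logarithmic regret bound with polynomial dependence on market size, under arbitrary preferences, for an algorithm without phases or signalling. If the confidence bounds are updated lazily, the gap-dependent term falls to $O(NL\log T/\Delta^2)$ (Corollary 8). This is the order that Liu et al. (2020) obtained with a central platform.

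The threshold comes from a count. After a transient, the players attempt only $N$ arms, so every lost conflict is balanced by an idle arm. An arm can inflict at most $N-1$ losses before it must be forgotten, and being forgotten takes $k$ idle rounds. For $k\ge N$ this cannot continue.

Sections 2 and 3 give the model and the algorithm. Section 4 treats the deterministic rule and Section 5 treats delays. Sections 6 and 7 discuss earlier work and limitations.

## 2 Problem Setting

We use the model of Liu et al. (2021). Each arm $a$ has a strict ranking $\succ_a$ of the players, and $q$ is a *superior* of $p$ at $a$ if $q\succ_a p$. In round $t$, each player $p$ *attempts* an arm $m_t(p)$. The highest-ranked player attempting an arm, its *winner*, *pulls* it. The others *lose* and receive nothing. Players know their superiors and observe the winner of each arm.

Pulls of $a$ by $p$ yield i.i.d. 1-sub-Gaussian rewards with unknown mean $\mu_{p,a}>0$. These means determine the players' preferences, and $\Delta=\min_{p,\,a\ne b}|\mu_{p,a}-\mu_{p,b}|>0$.

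A round is *stable* if $m_t$ is a stable matching. Let $\underline m$ be the player-pessimal stable matching, which is the outcome of arm-proposing deferred acceptance (Gale and Shapley, 1962). Let $A^*$ be the set of $N$ arms it uses. We bound
$$U(T)=\sum_{t=1}^T\mathbb P(m_t\text{ is not stable}).$$
The *stable regret* $\underline R_p(T)$ is $T\mu_{p,\underline m(p)}$ minus the expected total reward of $p$. Stable rounds contribute no positive regret, so $\underline R_p(T)\le\mu_{p,\underline m(p)}U(T)$. Theorem 1 suppresses this reward factor.

A market has *width at most $w$* if its players can be partitioned into tiers $P_1,P_2,\dots$ of size at most $w$, with every arm ranking earlier tiers above later ones. Globally ranked players have width $1$, and every market has width at most $N$.

## 3 Algorithm: Conflict-Avoiding UCB with Memory

For a memory $k\ge1$, define the plausible set
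$$S_p(t)=\{a:\text{ no superior of }p\text{ at }a\text{ pulled }a\text{ in rounds }t-k,\dots,t-1\}.$$
Replacing "pulled" by "attempted" gives the same set. A player can maintain it with one timer per arm.

If $p$ has pulled $a$ exactly $n$ times before round $t$, with empirical mean $\hat\mu$, set
$$\mathrm{UCB}_{p,a}(t)=\hat\mu+\sqrt{6\log t/n},$$
with value $\infty$ when $n=0$.

> **Algorithm 1: CA-UCB($k$) with delay probability $\lambda\in[0,1)$.** In each round $t$, each player $p$ independently does the following.
>
> 1. With probability $\lambda$, repeat the previous attempt, if there is one.
> 2. Otherwise $p$ is *active* and attempts an arm of $S_p(t)$ with the largest UCB. If $S_p(t)$ is empty, $p$ attempts any arm.

For $k=1$ this is CA-UCB, up to the constant in the confidence bound. The following example extends the two-player cycle of Liu et al. (2021) to every memory length.

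**Example 1 (A herd of $k+1$ players).** Let $N=L=k+1$ and $\lambda=0$, and let arm $a_i$ rank $p_i$ first. The rewards are arbitrary, and $\underline m(p_i)=a_i$. Break ties toward the arm with the lowest label.

In round $t\le N$, everyone attempts $a_t$. Indeed, each earlier arm is plausible only for its winner, whose UCB for it is finite.

The pattern then repeats with period $N$. In each round, exactly one arm $a_j$ has not been pulled in the last $k$ rounds, so $S_{p_i}(t)=\{a_i,a_j\}$. If $i\ne j$, then $p_i$ has never pulled $a_j$ and has an infinite UCB for it. Thus everyone attempts $a_j$. No round is stable, and
$$\underline R_{p_i}(T)\ge\mu_{p_i,a_i}\big(T-\lceil T/N\rceil\big)\qquad\text{for every }i.$$

With uniformly random tie-breaking, the same trajectory has positive probability, since ties occur only in the first $N$ rounds. The cycle also survives full information: if $a_i$ is the worst arm of $p_i$, then after round $N$ everyone is attempting their truly best plausible arm.

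## 4 Long Memory and Arbitrary Preferences

In this section $\lambda=0$. We show that one more round of memory than in Example 1 is enough for every market.

**Theorem 2 (Stable regret).** *In a market of width at most $w\le k$, Algorithm 1 with $\lambda=0$ and any tie-breaking satisfies*
$$U(T)\le24\,kwN^2L\left(\frac{4\log T}{\Delta^2}+1\right).$$

Taking $w=N$ covers arbitrary preferences. Taking $k=w=1$ recovers logarithmic regret for the original algorithm with globally ranked players. By Example 1, the condition $w\le k$ cannot be relaxed for any $k$.

The theorem rests on a deterministic statement. A player makes a *mistake* by pulling an arm while truly preferring some plausible arm. A round is *clean* if nobody makes a mistake and every player with a nonempty plausible set attempts a plausible arm. A bad choice that loses its conflict is not a mistake. This matters because such a choice yields no sample and could be repeated indefinitely.

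**Theorem 3 (Recovery).** *Suppose the width is at most $w\le k$. If rounds $1,\dots,T$ are clean, then after any earlier history, $m_t$ is stable for all $4kwN\le t\le T$.*

We first prove three lemmas. In all of them, rounds $1,\dots,T$ are clean, $k\ge N$, and $J=2N^2+N$. The first says that play soon retreats to $A^*$.

**Lemma 4 (Confinement).** *If $Jk<t\le T$, then $\underline m(p)\in S_p(t)$ for every $p$, and no arm outside $A^*$ is attempted in rounds $t-k,\dots,t$.*

*Proof.* Run arm-proposing deferred acceptance in parallel steps. In each step, every arm that is not held proposes to its favorite player who has not rejected it, if there is one. Each player holds the best offer so far and rejects the others.

All rejections occur in the first $J$ steps. To see this, note that the procedure stops at the first step without a rejection. An arm that has not been rejected by everyone after $2N$ steps was held at the end of at least $N+1$ of them. At most $N$ arms are held at a time, so there are at most $2N-1$ such arms. They suffer at most $(2N-1)N$ further rejections, and $2N+(2N-1)N=J$.

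We claim that if $p$ rejects $a$ in step $j$, then $p$ does not pull $a$ in any round $t>(j-1)k$. Player $p$ rejects $a$ in favor of an arm $b$, and every superior of $p$ at $b$ rejected $b$ in an earlier step. If $j=1$, there are no such superiors. Otherwise, by induction, none of them pulls $b$ after round $(j-2)k$. In both cases $b\in S_p(t)$ for $t>(j-1)k$, so pulling $a$ would be a mistake.

Finally, $\underline m(p)$ is rejected by all superiors of $p$ at that arm, and each arm outside $A^*$ is rejected by everyone. Since every attempted arm is pulled by someone, the claim gives the lemma. ∎

The next lemma is the source of the threshold. Its proof does not depend on which plausible arms the players choose.

**Lemma 5 (Conflicts).** *The total number of losses in rounds $Jk+1,\dots,T$ is at most $kN(N-1)/(k-N+1)$.*

*Proof.* Consider only these rounds. By Lemma 4, everyone attempts a plausible arm of $A^*$. For each arm, divide the rounds in which it is pulled into *runs*, starting a new run whenever consecutive pulls are more than $k$ rounds apart. Let $Y$ be the total number of runs and $D$ the total number of losses.

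Within a run, the winner's rank never falls, because each winner finds the arm plausible within $k$ rounds of the preceding pull. A player who loses therefore finds the arm implausible for the rest of the run. The arm's favorite player never loses, so
$$D\le(N-1)Y.$$

In each round, $N$ players attempt arms from a set of size $N$. The number of losses thus equals the number of idle arms in $A^*$. Consecutive runs of an arm are separated by at least $k$ idle rounds, so
$$D\ge k(Y-N).$$
Together these give $Y\le kN/(k-N+1)$, and the bound on $D$ follows. ∎

It remains to show that a single round without conflicts suffices.

**Lemma 6 (Stability).** *Suppose nobody loses in round $t$, where $Jk<t\le T$. Then for every player $p$,*
$$\text{each arm that is unattempted, or prefers }p\text{ to its winner, belongs to }S_p(t).\tag{1}$$
*Moreover, $m_t$ is stable and $m_t=m_{t+1}=\dots=m_T$.*

*Proof.* The map $m_t$ is a bijection onto $A^*$. Arms outside $A^*$ are plausible for everyone, by Lemma 4. An arm of $A^*$ is plausible for its winner, and hence for anyone it ranks higher. This proves (1). Every player pulls an arm, so by (1) a blocking pair would yield a mistake. Thus $m_t$ is stable.

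In round $t+1$, the arm $m_t(p)$ is still plausible for $p$. Any other plausible arm was unattempted in round $t$ or prefers $p$ to its winner. By stability, $p$ likes it less than $m_t(p)$. If some player switched to an arm $a$, that player would outrank the previous winner of $a$. The new winner of $a$ would then be a player who had switched, and would be making a mistake. Hence $m_{t+1}=m_t$, and we can iterate. ∎

*Proof of Theorem 3.* Suppose first that there is a single tier. Lemma 5 allows at most $kN(N-1)$ losses after round $Jk$. By Lemma 6, play is stable and constant from round $Jk+kN(N-1)+1=3kN^2+1$ on.

In general, lower tiers affect neither the pulls nor the plausible sets of $P_1$. The preceding argument therefore applies to $P_1$ alone. After round $3k|P_1|^2+1$, the arms held by $P_1$ are implausible for lower tiers, and no other arm has been attempted by $P_1$ in the last $k$ rounds. From then on, rounds are clean for the submarket formed by $P_2$ and the remaining arms. The lemmas place no restriction on players with empty plausible sets, so attempts by such players outside the submarket do no harm.

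Continuing through the tiers takes at most $\sum_i(3k|P_i|^2+1)\le4kwN$ rounds. Afterwards nobody loses. Any arm covered by (1) lies in the submarket of $p$, where Lemma 6 applies. Thus (1) holds in the whole market, and stability follows as before. ∎

The only statistical input is the usual UCB estimate, proved in Appendix A.

**Lemma 7 (UCB bound).** *With $\lambda=0$, the number $M$ of mistakes in $T$ rounds satisfies $\mathbb EM\le NL(24\log T/\Delta^2+5)$.*

*Proof of Theorem 2.* Under Algorithm 1, every round without a mistake is clean. The other rounds divide the horizon into at most $M+1$ clean intervals. By Theorem 3, each interval contains fewer than $4kwN$ unstable rounds. Hence $U(T)\le4kwN(\mathbb EM+1)$, and Lemma 7 completes the proof. ∎

This argument charges a full recovery for each mistake. The standard doubling device, as in UCB2 (Auer et al., 2002), lets many mistakes share one. Define the *lazy* UCB by using only the first $2^{\lfloor\log_2n\rfloor}$ of the $n$ samples and rounding $t$ up to a power of two. Break ties in a fixed order.

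**Corollary 8 (Lazy updates).** *Under the hypotheses of Theorem 2, lazy UCBs give, for $T\ge2$,*
$$U(T)=O\!\left(\frac{NL\log T}{\Delta^2}+kwN^2L\log T\right).$$

*Proof.* The horizon splits into $O(NL\log T)$ intervals on which all UCBs are constant. Each interval is clean for the market whose player preferences are the UCB rankings. After its first $4kwN$ rounds, nobody loses and (1) holds, by the proof of Theorem 3. If such a round is unstable for the true preferences, then by (1) it contains a true mistake. Appendix A bounds the expected number of these by $NL(48\log(2T)/\Delta^2+5)$. ∎

## 5 Memory versus Random Delays

Random delays disperse the herd of Example 1, so one might hope that they make a long memory unnecessary. We now show that linear memory is still needed for fast recovery. To separate this issue from estimation, we assume *known preferences*: an active player attempts their truly best plausible arm, if there is one.

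### 5.1 A positive result

**Theorem 9.** *If $N\le(1-\lambda)k$, then from any history, the expected number of rounds before play becomes constant at a stable matching is at most $8kN^2$.*

*Proof.* **Confinement.** Divide time into epochs, each lasting until everyone has been active and then for $k$ more rounds. An epoch has expected length at most $N/(1-\lambda)+k\le2k$. The induction in Lemma 4 shows that if $p$ rejects $a$ in step $j$, then $p$ never attempts $a$ from their first activation in epoch $j$ on. The first $J$ epochs take at most $6kN^2$ rounds in expectation, and the conclusion of Lemma 4 holds afterwards. Consider the next $T$ rounds.

**Conflicts.** Call $p$ *exposed* in round $t$ if a superior attempts $m_t(p)$ in one of the rounds $t-k,\dots,t$. Let $D$ count the pairs $(p,t)$ for which this happens. Define runs as in Lemma 5, now using the rounds in which the arm is attempted by an unexposed player, and let $Y$ count them. Within a run, the rank of the unexposed player never falls. Unexposed players occupy distinct arms of $A^*$, so again $D\ge k(Y-N)$.

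An exposed player suffers a *setback* in round $t$ if no superior attempted their arm in rounds $t-k,\dots,t-1$. In that case the arm's winner is an unexposed superior. As in Lemma 5, each run contains at most $N-1$ setbacks.

A player who is exposed without a setback must be inactive, and must have been exposed in the previous round. Thus every exposure is linked to a setback, or to the start of the interval, by a string of delays. Delays are independent of the past, so
$$k(\mathbb EY-N)\le\mathbb ED\le\frac{(N-1)\mathbb EY+N}{1-\lambda}\le\frac kN\big((N-1)\mathbb EY+N\big).$$
It follows that $\mathbb EY\le N^2+N$ and $\mathbb ED\le kN^2$.

**Stability.** Suppose nobody is exposed in round $t$. Then $m_t$ is a bijection onto $A^*$. The set $S_p(t+1)$ consists of $m_t(p)$, the unattempted arms, and the arms that prefer $p$ to their winners. If $m_t$ is stable, it is repeated forever.

Otherwise, with probability at least $1-\lambda$, some player moves to a better arm, which lies in $A^*$ by confinement. That arm acquires a strictly higher-ranked unexposed winner. This happens at most $N-1$ times per run. Among the first $T-1$ rounds, the expected number that are unstable and have no exposure is therefore at most $(N-1)\mathbb EY/(1-\lambda)\le kN^2$. Add the three bounds and let $T\to\infty$. ∎

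### 5.2 A negative result

**Theorem 10.** *For every $\lambda\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $k$ and all $N\ge108k/(1-\lambda)$. There are a market with $N$ players and an initial history from which, with probability at least $1-e^{-ck}$, none of the first $e^{ck}$ rounds is stable.*

**Proof sketch.** Arrange six blocks of arms in a ring. When one block is forgotten, the owners of the next block rush to it. They all try its arms in the same order, so they stay away for $2k$ rounds. Their own block is then forgotten in turn. Other players, called guards, prevent them from settling, and they are home again before the disturbance has gone around the ring.

**The market.** Let $d$ be the least integer with $\lambda^d\le1/33$, and set
$$n=2k,\qquad W=\lfloor(1-\lambda)k/16\rfloor,\qquad V=\lfloor k/4\rfloor.$$
Note that $2W+2V<k$.

Block $r$ consists of arms $a_{r,1},\dots,a_{r,n}$, with $r$ read modulo $6$. Each of these arms has a team of $d$ *owners* and a team of $d$ *guards*. Every player also has a private arm, which ranks that player first. The preferences begin as follows:
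$$\begin{aligned}
\text{guards of }a_{r,j}:&\quad a_{r,1}\succ\dots\succ a_{r,j}\succ\text{private arm},\\
\text{owners of }a_{r,j}:&\quad a_{r-1,1}\succ\dots\succ a_{r-1,n}\succ a_{r,1}\succ\dots\succ a_{r,j}\succ\text{private arm}.
\end{aligned}$$
A player *lists* the arms displayed. The private arm is always plausible, so unlisted arms are never attempted.

All arms of block $r$ share one ranking. First come the block's owner teams in order of $j$, then its guard teams in order of $j$, then the owners of block $r+1$, then everyone else. The highest-ranked member of a team is its *captain*.

This uses $24dk\le108k/(1-\lambda)$ players. Any additional players rank their private arms first and play no role.

Seating every owner captain at their own arm, and everyone else at a private arm, is stable. All stable matchings use the same set of arms (McVitie and Wilson, 1970). Hence a round that leaves a block arm unattempted is unstable.

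**The invariant.** In a given round, call block $r$

- *open* if one of its arms is plausible for all owners of block $r+1$;
- *closed* if none of its arms is plausible for any of them;
- *at rest* if each of its arms is attempted by its owner captain and nobody else.

For an integer $r\ge0$, let $\mathcal I_r$ be the event that block $r$

- has an unattempted arm in each round of $[rk,(r+1)k)$;
- is open throughout $[rk,rk+n)$;
- is closed throughout $[rk+n+W+V,(r+6)k)$;
- is at rest in round $(r+5)k-1$.

**Typical delays.** Fix $r\ge1$, and write $s=(r-1)k$ and $a_j=a_{r,j}$. Call $a_j$ *early* if it is attempted in $[s+k,s+k+W)$. If more than $W$ arms qualify, only the first $W$ count as early. Define two sequences of times.

- Let $\tau_0=s+n+W+V$. Let $\tau_j-1$ be the first round, from $\tau_{j-1}$ on, in which an owner of $a_j$ is active.
- Let $\sigma_0=s+k+W$. Let $\sigma_j-1$ be the first round, from $\sigma_{j-1}$ on, in which a guard of $a_j$ is active. If $a_j$ is early, this guard must be the captain.

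Let $\mathcal G_r$ be the event that:

1. every owner and guard is active at least once in any $W$ consecutive rounds of $[s,s+7k)$;
2. at least $W$ owner captains of block $r$ are active in round $s$;
3. $\tau_j\le\tau_0+j+V$ and $\sigma_j\le\sigma_0+j+V$ for all $j\le n$.

The first condition fails with probability $O(dk^2\lambda^W)$. The second fails with probability $e^{-\Omega(k)}$, by a binomial tail bound.

For the third it suffices to consider $j=n$. The excess $\tau_n-\tau_0-n$ is a sum of $n$ independent geometric variables, each of mean $\lambda^d/(1-\lambda^d)\le1/32$. Given the history before $\sigma_0$, the excess $\sigma_n-\sigma_0-n$ is dominated by such a sum plus $W$ independent geometric variables of mean $\lambda/(1-\lambda)$. Both sums have mean at most $k/8$, while $V=\lfloor k/4\rfloor$. A Chernoff bound gives
$$\mathbb P(\mathcal G_r^c)\le e^{-c'k}\tag{2}$$
for large $k$, with $c'>0$ depending only on $\lambda$.

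**Lemma 11 (Propagation).** *If $\mathcal I_{r-1}$ and $\mathcal G_r$ hold, and block $r$ is at rest in round $s-1$, then $\mathcal I_r$ holds.*

*Proof.* Throughout, owners and guards are those of block $r$.

**Step 1: the owners leave.** Block $r-1$ is open during $[s,s+n)$, so every owner who is active in this interval goes there. Let $f_j\in[s,s+W)$ be the first activation of the owner captain of $a_j$. No owner attempts $a_j$ in $[f_j,s+n)$. The captain's earlier attempts keep everyone else away from $a_j$ before round $f_j+k$.

Call $a_j$ *fresh* in round $t$ if $t\ge f_j+k$ and nobody attempted it in $[f_j,t)$. A fresh arm is plausible for everyone. Anyone who lists $a_j$ prefers $a_1,\dots,a_{j-1}$ to it. Consequently, *at most one fresh arm is attempted per round*, namely the first.

At least $W$ arms become fresh in round $s+k$, and all $n$ have become fresh by round $s+k+W-1$. Hence every round of $[s+k,s+k+n)$ has a fresh arm. Also, at most $k<n$ distinct arms are attempted during $[s+k,s+2k)$. This proves the first two parts of $\mathcal I_r$.

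Likewise, at most $W$ arms are attempted in $[s+k,s+k+W)$, so all of them count as early. Any other arm is attempted only after all its predecessors have been. Thus
$$\text{an arm }a_j\text{ that is not early is unattempted in }[f_j,\ s+k+j-1).\tag{3}$$

**Step 2: the owners return.** Let $\rho_j$ be the first round, from $s+n$ on, in which any owner attempts $a_j$. This arm is plausible for all owners during $[s+n,\rho_j]$. Hence they reach the arms in order, at most one new arm per round, and $\rho_j\ge s+n+j-1$.

We prove by induction on $j$ that $a_j$ is implausible throughout $[\tau_j,s+7k)$ for everyone ranked below its owner team.

During $[\tau_{j-1},s+6k)$, this team has no plausible arm better than $a_j$, by induction and because block $r-1$ is closed. No superior of its captain lists $a_j$. The captain therefore attempts $a_j$ throughout $[\tau_{j-1}+W,s+6k)$. Moreover,
$$\tau_{j-1}+W\le s+n+j-1+2W+2V<\rho_j+k.$$
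So the captain settles before any attempt by a returning owner is forgotten. This gives:

> (∗) If an owner attempts $a_j$ in a round $t\ge\rho_j$, then $a_j$ is implausible throughout $(t,s+7k)$ for everyone ranked below that owner.

In round $\tau_j-1$, an active member of the team either attempts $a_j$, or is kept away by a teammate's attempt in the preceding $k$ rounds. In either case the attempt comes after $f_j$, and hence no earlier than $\rho_j$. Applying (∗) completes the induction.

**Step 3: the guards close the block.** We prove by induction on $j$ that $a_j$ is implausible throughout $[\sigma_j,s+7k)$ for everyone ranked below its guard team. Rounds after $\rho_j$ are covered by (∗). We may therefore assume $\sigma_j\le\rho_j$ and consider only rounds up to $\rho_j$.

During $[\sigma_{j-1},\rho_j]$, the guards of $a_j$ have no better plausible arm, and only a teammate can make $a_j$ implausible for one of them. Their captain thus attempts $a_j$ from the captain's first activation in this interval to its end. If $a_j$ is early, that activation is in round $\sigma_j-1$ and we are done.

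Otherwise, the guard who is active in round $\sigma_j-1$ attempts $a_j$ or is kept away by a teammate. By (3), some member of the team has then attempted $a_j$ in $[s+k+j-1,\sigma_j)$. That attempt is remembered at least through round
$$s+2k+j-1\ge\sigma_{j-1}+W,$$
and the captain's attempts cover the remaining rounds. This completes the induction.

Since $\sigma_n\le rk+n+W+V$, the third part of $\mathcal I_r$ follows.

**Step 4: the block comes to rest.** We have $\tau_n+W\le s+2n+2W+2V<s+5k$. By Step 2, all owner captains are seated throughout $[s+5k,s+6k)$. After round $s+5k$, every other player therefore leaves the block at their next activation. This happens within $W$ rounds, so the block is at rest in round $s+6k-1$. ∎

*Proof of Theorem 10.* Play starts in round $0$. In the initial history, the owner captains of blocks $1,\dots,5$ sit at their own arms, and everyone else sits at a private arm. By induction on $r=1,\dots,5$, block $r$ remains at rest through round $(r-1)k-1$, and is consequently closed through round $rk-1$.

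All arms of block $0$ are fresh in round $0$. The count in Step 1 gives the first two parts of $\mathcal I_0$. For the others, put $s=-k$ and $\tau_0=0$. Let $\mathcal G_0$ consist of condition 1 for nonnegative rounds and condition 3 for the $\tau_j$, so that (2) holds for $r=0$ as well.

Block $5$ is closed through round $s+6k-1$. Step 2 therefore applies, with $\rho_j\ge j-1$ now counted from round $0$. It shows that block $0$ is closed throughout $[n+V,6k)$. Step 4 applies unchanged. Thus $\mathcal G_0$ implies $\mathcal I_0$.

Now apply Lemma 11 repeatedly. Its rest hypothesis was verified above for $r\le5$, and is part of $\mathcal I_{r-6}$ for $r\ge6$. On $\mathcal G_0\cap\dots\cap\mathcal G_R$, every round before $(R+1)k$ leaves a block arm unattempted and is unstable. A union bound using (2) proves the theorem with $c=c'/3$. ∎

## 6 Related Work

Liu et al. (2020) introduced stable regret and analyzed a centralized UCB algorithm. The plausible set, the random delay, and the separation of statistical mistakes from matching dynamics are due to Liu et al. (2021). Kong et al. (2022) adapted their rule to Thompson sampling.

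Among algorithms without coordination, logarithmic regret is known for structured markets (Maheshwari et al., 2022; Etesami and Srikant, 2024). The latter authors also prove convergence in general markets. In a model with interviews, the coordination-free guarantee of Mirfakhar et al. (2026) for general markets still carries a factor exponential in the market size.

Protocols with coordinated phases achieve polynomial bounds against the stronger player-optimal benchmark (Basu et al., 2021; Kong and Li, 2023). Chen et al. (2026) obtain $O(L^4\log T/\Delta^2)$ without a common clock and with weaker feedback than ours, by coordinating through a designated arm. We do not claim to improve on such protocols. Our results determine when conflict avoidance alone is enough.

Ackermann et al. (2011) and Rudov (2024) prove exponential lower bounds for sequential matching dynamics without memory. Theorem 10 concerns simultaneous moves and memory proportional to the market size. Hoefer and Wagner (2012) study memory in matching dynamics, where it makes past partners accessible. Here it removes options. Jaggard et al. (2014) show that three rounds of recall allow deterministic uncoupled players to find a pure equilibrium, when one exists, by coordinated exhaustive search. Our threshold is thus a property of conflict avoidance and does not apply to arbitrary protocols.

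Lemma 4 uses the familiar idea that best-response dynamics carry out an iterated elimination of actions; see Nisan et al. (2011). We know of no earlier use of the count in Lemma 5.

## 7 Discussion

**Choice of memory.** Players who do not know $N$ can take $k=L$. They need no common starting time to recover, since Theorem 3 allows any history.

**Other learning rules.** Theorem 3 does not involve UCB. For any method of choosing among plausible arms, $M$ mistakes produce at most $4kwN(M+1)$ unstable rounds.

**Limitations.** Like the original algorithm, CA-UCB($k$) observes the winners and competes with the player-pessimal matching. We make no claim about incentives. Theorem 10 concerns recovery from a chosen history under known preferences, and is not a regret lower bound from an empty history. Its bound is exponential in $N$ only when $k$ is proportional to $N$.

**Conclusion and open questions.** Deterministic conflict avoidance needs exactly one round of memory per player. Two questions remain:

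1. *The constant under delays.* Theorems 9 and 10 place the critical market size between $(1-\lambda)k$ and $108k/(1-\lambda)$. Do delays raise it or lower it?
2. *Typical markets.* Our lower bounds use designed preferences. How much memory is needed when preferences are uniformly random?

## Appendix A: Proof of Lemma 7

The argument is that of Auer et al. (2002). Call round $t$ *atypical* for $p$ if, for some arm and some $1\le n<t$, the average of the first $n$ rewards differs from its mean by more than $\sqrt{6\log t/n}$. By the sub-Gaussian tail bound, this has probability at most $2Lt^{-2}$. Each player therefore has fewer than $4L$ atypical rounds in expectation.

Suppose that in any other round $p$ pulls $a$, having pulled it $n$ times before, while a better arm $b$ is plausible. Either $n=0$, or
$$\mu_{p,b}\le\mathrm{UCB}_{p,b}(t)\le\mathrm{UCB}_{p,a}(t)\le\mu_{p,a}+2\sqrt{6\log t/n}.$$
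In both cases $n\le24\log T/\Delta^2$. Each pull increases $n$, so there are at most $24\log T/\Delta^2+1$ such rounds per player and arm. Summing proves the lemma.

Lazy UCBs use at least half of the samples and replace $t$ by a number in $[t,2t]$. The same argument then gives $n\le48\log(2T)/\Delta^2$, which is the estimate used in Corollary 8. ∎
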